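# Reset Controller Synthesis for Safety Is Σ¹₁-Complete, Even for One Stable Linear Mode

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reset controller makes a hybrid system safe by shrinking its initial set and redefining its reset maps. We prove that the existence of such a controller for a polynomial hybrid automaton is $\Sigma^1_1$-complete, so the problem lies beyond the arithmetical hierarchy. The lower bound holds for a single mode with a fixed, asymptotically stable linear vector field of large dimension and a fixed open box as safe set. The only input is a compact semi-algebraic initial set. Some of these instances have safe initial states, but no computable or even hyperarithmetic one. If reset values must be chosen from a given semi-algebraic relation, a system with two affine modes can have a safe deterministic reset controller but no Borel measurable one. These results follow from a normal form: the $\Sigma^1_1$ subsets of $\mathbb R^k$ are exactly the projections of the parameter sets for which a polynomial in the parameters, $t$, and the sines and cosines of $t$ and $\sqrt2\,t$ stays positive for all $t\ge0$.

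## 1 Introduction

The designer of a hybrid system can act on it through continuous inputs, through the switching conditions, or through the states at which continuous evolutions begin. The last option is reset control. Its synthesis problem for polynomial hybrid automata was formulated in [1]: choose initial states and reset maps so that every reachable state is safe.

The method of [1] has two layers. The first characterizes solvability in terms of exact reach-avoid sets and differential invariants. The second approximates reach-avoid sets from inside by semi-definite programming (SDP). It is natural to ask how close a better second layer could come to the first. One might hope for a hierarchy of relaxations that is exact in the limit, or for certificates showing that no controller exists. These hopes look most plausible for affine dynamics, which two of the three case studies in [1] have. The following example shows where the difficulty begins.

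**Example 1 (A Motivating Example).** For $\beta\in\mathbb R$, the function
$$\eta_\beta(t)=e^{-t}\bigl(2-\cos t-\cos(\sqrt2\,t-\beta)\bigr)$$
is the first coordinate of a solution of a stable linear system in $\mathbb R^5$. As $\beta$ varies, the initial states trace an ellipse. Suppose that safety means $x_1>0$, so the system must approach its equilibrium without touching the wall $x_1=0$. The initial state is then safe exactly when $\beta\notin2\pi(\mathbb Z+\sqrt2\,\mathbb N)$. Both safe and unsafe states are dense in the ellipse.

In this paper we show that the same ingredients, together with polynomial factors in $t$, express every effectively analytic set. Our contributions are as follows.

1. We prove that a set $Y\subseteq\mathbb R^k$ is $\Sigma^1_1$ if and only if there is a polynomial $p$ with rational coefficients such that
$$\mathbf x\in Y\iff\exists\mathbf u\in[-1,1]^m\ \forall t\ge0.\ \ p(\mathbf x,\mathbf u,t,\cos t,\sin t,\cos\sqrt2t,\sin\sqrt2t)>0$$
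(Theorem 1).
2. We deduce that safe reset controller synthesis, Problem I of [1], is $\Sigma^1_1$-complete (Theorem 2). Choosing the initial set is this hard for one stable linear mode and an open box. Choosing one unconstrained reset value is this hard for a fixed vector field of degree five.
3. For resets constrained by a given relation, we construct an affine system that has a safe deterministic controller but no Borel one (Theorem 3). Such an example needs both a non-closed safe set and two incommensurable frequencies (Proposition 1).

**Scope of the results.** The dimension of our linear system is a large constant that we do not compute, and its matrix is not diagonalizable. The results concern exact safety, and our instances have no safety margin. We do not treat the liveness problem, Problem II of [1].

### 1.1 Related Work

Reachability is undecidable for very simple hybrid automata [13]. Hardness beyond the arithmetical hierarchy is known for models that make infinitely many discrete steps, either through recurrence conditions [3] or through Zeno behaviour [6]. Our linear instances make no jump and have no input signal.

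Several neighbouring problems for a single linear system are decidable. One is whether some trajectory stays in a convex polytope forever [19]. Another is the same question for compact semi-algebraic sets in discrete time [8]. Our instances differ from those of [19] only in having an initial set. For a single initial point, the question is the continuous Skolem problem [4, 7]. Chonev, Ouaknine and Worrell [7] use two frequencies and a polynomial factor to test the quality of rational approximations, and our Lemma 3 builds on that idea.

The closest lower bound that we know is due to Karimov, Kelmendi, Ouaknine and Worrell [16]. They put a Diophantine equation into the initial set and prove that multiple reachability is undecidable for discrete-time linear systems. This gives hardness for the computably enumerable (c.e.) sets. To our knowledge, no lower bound beyond the arithmetical hierarchy was known for the safety of an autonomous linear system.

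A harmonic oscillator defines the integers, as used for instance in [20]. So does the real field with a Cantor set of positive Minkowski dimension [12]. With unrestricted quantification one then obtains all analytical sets. Our normal form has just one universal quantifier, and its variable enters the trigonometric functions only as $t$ and $\sqrt2\,t$.

The proof borrows three further ideas: reading digits off a quadratic rotation [14], masking digit strings [15], and splitting a real into two summands with long gaps in their expansions [11]. Borel relations without a Borel selection are classical [5]. What is new in Theorem 3 is that a linear flow produces one.

Sect. 2 defines the problem and states the normal form. Sect. 3 derives the results on synthesis, and Sect. 4 develops the tools for the normal form. Sect. 5 treats two tame cases and Sect. 6 concludes. All proofs are in the appendix.

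## 2 Preliminaries

We write $\mathbb N_+$ for the positive integers and $\mathbb T$ for the unit circle in $\mathbb C=\mathbb R^2$. Unless stated otherwise, semi-algebraic sets are defined over $\mathbb Q$. Allowing real algebraic coefficients gives the same sets.

### 2.1 Hybrid automata

**Definition 1 (Polynomial Hybrid Automaton).** A polynomial hybrid automaton (HA) has finitely many modes and edges. Each mode $q$ has a polynomial vector field $\mathbf f_q$ with rational coefficients, a nonempty domain $\mathtt{Dom}_q\subseteq\mathbb R^n$, and an initial set $\mathtt{Init}_q\subseteq\mathtt{Dom}_q$. Each edge $e$ has a guard $\mathcal G_e$ and a set-valued reset map $\mathcal R(e,\cdot)$. All these sets, and the graphs of the reset maps, are semi-algebraic.

A trace starts at an initial state and alternates flows and jumps. A flow in mode $q$ follows $\mathbf f_q$ inside $\mathtt{Dom}_q$. A jump along $e$ may be taken at any $\mathbf x\in\mathcal G_e$ and leads to any point of $\mathcal R(e,\mathbf x)$. A state is *reachable* if a finite trace ends in it.

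### 2.2 Problem Formulation

**Definition 2 (Reset Controller Synthesis).** Let an HA and semi-algebraic safe sets $\mathcal S_q$ be given. A *reset controller* consists of

- a nonempty set $\mathtt{Init}^r$ of initial states of the HA, and
- a nonempty set $\mathcal R^r(e,\mathbf x)\subseteq\mathtt{Dom}_q$ for each edge $e=(p,q)$ and each $\mathbf x\in\mathcal G_e\cap\mathtt{Dom}_p$.

It is *safe* if, with $\mathtt{Init}^r$ and $\mathcal R^r$ in place of $\mathtt{Init}$ and $\mathcal R$, every reachable state $(q,\mathbf x)$ has $\mathbf x\in\mathcal S_q$. **Problem I** asks whether a safe reset controller exists.

This is Problem I of [1], with the conventions that exclude vacuous solutions made explicit. We call a controller *admissible* if always $\mathcal R^r(e,\mathbf x)\subseteq\mathcal R(e,\mathbf x)$, and *deterministic* if each $\mathcal R^r(e,\mathbf x)$ is a singleton. Problem I requires neither.

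For a matrix $A$ and a set $S$, put
$$\mathrm{Safe}(A,S)=\{\mathbf x\mid\forall t\ge0.\ e^{At}\mathbf x\in S\}.$$
For one mode $\dot{\mathbf x}=A\mathbf x$ with domain $\mathbb R^n$ and no edges, Problem I asks whether $\mathtt{Init}$ meets $\mathrm{Safe}(A,S)$. This is also the test that Algorithm 1 of [1] calls for.

### 2.3 Effectively analytic sets and Diophantine sets

A subset of $\mathbb R^k$ is *effectively open* if it is a c.e. union of rational open boxes. It is $\Pi^0_1$ if its complement is effectively open, and $\Pi^0_2$ if it is the intersection of a uniformly effectively open sequence. It is $\Sigma^1_1$ if it is the projection of a $\Pi^0_1$ subset of $\mathbb R^k\times\mathbb N^{\mathbb N}$. We write $\Delta^1_1(a)$ for the set of reals hyperarithmetic in $a$, so $\Delta^1_1(0)$ is the set of hyperarithmetic reals. We use three standard facts [18, Chs. 3, 4].

- **(F1)** Projections of arithmetical sets are $\Sigma^1_1$. Every $\Sigma^1_1$ subset of $(0,1)^k$ is the projection of a $\Pi^0_2$ subset of $(0,1)^{k+1}$, as one sees by identifying $\mathbb N^{\mathbb N}$ with the irrationals.
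- **(F2)** Some $B\subseteq\mathbb N$ is $\Sigma^1_1$-complete under computable many-one reductions. Its complement is not $\Sigma^1_1$. We fix such a set with $0\in B$.
- **(F3)** The set $\Delta^1_1(a)$ is countable and closed under relative computability, and the relation $y\notin\Delta^1_1(a)$ is $\Sigma^1_1$. For every Borel function $f:[0,1]\to\mathbb R$ there is an $a$ with $f(a)\in\Delta^1_1(a)$, namely any $a$ that computes a Borel code of $f$.

We also use the Davis–Putnam–Robinson–Matiyasevich theorem [17], combined with Denef's theorem that $\mathbb Z$ is Diophantine over $\mathbb Z[\sqrt2]$ [9].

- **(F4)** For every c.e. set $R\subseteq\mathbb Z^r$ there is a finite system $E(\mathbf v,\mathbf w)=0$ of polynomial equations over $\mathbb Z[\sqrt2]$ with the following property. A tuple $\mathbf v\in\mathbb Z[\sqrt2]^r$ lies in $R$ if and only if the system has a solution $\mathbf w$ over $\mathbb Z[\sqrt2]$.

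### 2.4 Representable sets

**Definition 3 (Representable Set).** A *form* $P(\mathbf x,\mathbf u,t)$ is a polynomial with rational coefficients in $\mathbf x,\mathbf u,t,\cos t,\sin t,\cos\sqrt2t$ and $\sin\sqrt2t$. A set $Y\subseteq\mathbb R^k$ is *representable* if, for some $m$ and some form $P$,
$$Y=\{\mathbf x\mid\exists\mathbf u\in[-1,1]^m\ \forall t\ge0.\ P(\mathbf x,\mathbf u,t)>0\}.$$

We use the following closure properties without further mention.

**Lemma 1.** *Semi-algebraic sets are representable. Representable relations are closed under conjunction, substitution of rational polynomials, and existential quantification over a bounded range. If $\{c\}$ is representable, in particular if $c$ is algebraic, then $c$ may be used as a coefficient in forms and substitutions.*

**Theorem 1 (Normal Form).** *A subset of $\mathbb R^k$ is representable if and only if it is $\Sigma^1_1$.*

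## 3 Lower Bounds for Reset Controller Synthesis

After multiplication by $e^{-t}$, a form solves a stable linear differential equation, and its parameters affect only the initial condition. Applying this to one well-chosen $\Sigma^1_1$ set gives the system behind all our lower bounds.

**Lemma 2.** *There are $n,m$, a matrix $A\in\mathbb Z^{n\times n}$ whose eigenvalues all have real part $-1$, and a computable sequence of polynomial maps $\Psi_j:[0,1]^2\times[-1,1]^m\to\mathbb R^n$ over $\mathbb Q(\sqrt2)$ with the following properties. The last coordinate of $\Psi_j(a,y,\mathbf u)$ is $\varepsilon_jy$ for a rational $\varepsilon_j>0$. For $S=(0,1)\times(-1,1)^{n-1}$ and all $a,y\in[0,1]$,*
$$\exists\mathbf u.\ \Psi_j(a,y,\mathbf u)\in\mathrm{Safe}(A,S)\iff j\in B\ \wedge\ y\notin\Delta^1_1(a).\tag{1}$$

### 3.1 Reset Controller Synthesis with Safety

**Theorem 2 (Exact Complexity).** *Problem I for polynomial HAs is $\Sigma^1_1$-complete. It is $\Sigma^1_1$-hard on each of the following two families.*

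- ***Linear dynamics.*** *There is one mode $\dot{\mathbf x}=A\mathbf x$ and no edge. The matrix $A$ and the safe set $S$ are those of Lemma 2. Only the initial set varies, and it is compact.*
- ***One free reset.*** *There are two modes, one edge and one initial state. The vector fields are fixed and have degree at most five. Only the safe set of the second mode varies, and it is bounded.*

*The first family contains a solvable instance in which no safe controller has a hyperarithmetic initial state. The second contains one in which no safe controller has a hyperarithmetic reset value.*

This rules out the improvements of [1] considered in the introduction.

**Corollary 1.** *The following hold already for the linear family.*

1. *No finitely iterated limit of computable tests decides solvability.*
2. *Some solvable instance has no safe controller whose initial set is semi-algebraic with computable coefficients. So no sound method with such output is complete, whatever the degree of its templates.*
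3. *No certificate system for unsolvability is sound and complete, if certificates are elements of $\mathbb N^{\mathbb N}$ and their validity is an arithmetical condition. Such certificates may encode real polynomials or continuous functions.*

### 3.2 Reset Controller Synthesis with Admissible Resets

An actuator usually cannot move a system to an arbitrary state. If the original reset relation describes what it can do, the controller must be admissible, and the reset value then depends on the state before the jump. This dependence can be forced to be non-Borel.

**Theorem 3 (No Borel Controller).** *There is an HA with two affine modes, one edge, one initial state, bounded polyhedral safe sets, and a reset relation with compact graph, for which the following holds. A safe, admissible, deterministic reset controller exists, but the reset map of every such controller fails to be Borel measurable.*

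## 4 A Diophantine Approach to Representing Analytic Sets

We prove Theorem 1 in two stages. First we use the time variable to represent a Cantor set, and then its subset of non-terminating expansions. Next we use only addition and multiplication to store infinitely many solutions of a Diophantine system in finitely many reals.

Put
$$\lambda=99+70\sqrt2\approx197.995,\qquad z=\lambda^{-1}=99-70\sqrt2,\qquad\Delta=\lambda-z.$$
We work in the ring $\mathcal O=\mathbb Z+\mathbb Zz=\mathbb Z[70\sqrt2]$, in which $z$ is a unit. A prime on an element of $\mathcal O$ denotes its Galois conjugate, so $z'=\lambda$. For $\xi\in\mathcal O$, let $\nu(\xi)\in\mathbb Z$ be the coefficient of $z$ in $\xi$. Then
$$\xi'-\xi=\Delta\,\nu(\xi),\qquad\text{and}\qquad|\xi\xi'|\ge1\ \text{ if }\xi\ne0.\tag{2}$$
In particular, $\nu(z^k)=(\lambda^k-z^k)/\Delta\ge1$ for $k\ge1$.

### 4.1 From two oscillators to a Cantor set

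For parameters $s,y\in[-8,8]$, $\beta\in[-1,1]$ and $\kappa\in[1,10]$, define
$$w_1=e^{\mathrm is},\qquad w_2=e^{\mathrm i(zs+2\pi\beta)},\qquad\Pi(\xi)=2\pi\kappa\,\bigl(2\pi\nu(\xi)+s-y\bigr)(\beta-\xi).$$
Intuitively, $\Pi(\xi)$ is the phase error of $e^{\mathrm izt}$, magnified by the elapsed time, at a moment when $e^{\mathrm it}=w_1$.

Let $Z\subsetneq\mathbb R$ be the complement of finitely many disjoint bounded open intervals with algebraic endpoints. We say that the parameters satisfy $\mathrm{Near}(K,\alpha)$ if
$$\operatorname{dist}(\Pi(\xi),Z)\le K\,\nu(\xi)^{-\alpha}\quad\text{for all }\xi\in\mathcal O\text{ with }\nu(\xi)\ge1.$$

**Lemma 3 (Sampling).** *For all such $Z$ and all $K>0$, there are a representable set $\Omega\subseteq\mathbb C^2\times\mathbb R^2$ and a constant $K^*$ such that, for all parameters,*
$$\mathrm{Near}(K,2)\ \Longrightarrow\ (w_1,w_2,y,\kappa)\in\Omega\ \Longrightarrow\ \mathrm{Near}(K^*,4/3).$$

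Because $4/3>1$, this test is fine enough to tie a real number exactly to a phase.

**Lemma 4.** *The sets $\{\pi\}$ and $\{(\beta,e^{2\pi\mathrm i\beta})\mid|\beta|\le1\}$ are representable.*

For $J\subseteq\mathbb N_+$, write $[J]=\sum_{i\in J}z^i$. Put
$$C=\{[J]\mid J\subseteq\mathbb N_+\},\qquad C_\infty=\{[J]\mid J\subseteq\mathbb N_+\text{ infinite}\}.$$

**Lemma 5.** *The sets $C$ and $C_\infty$ are representable.*

### 4.2 From the Cantor set to analytic sets

For $I\subseteq\mathbb N_+$ and $b\in\mathbb N_+$, put
$$C(I)=\{[J]\mid J\subseteq I\},\qquad D_b(I)=\Bigl\{\sum_{i\in I}d_iz^i\Bigm|d_i\in\mathbb Z,\ |d_i|\le b\Bigr\}.$$
We call $I$ a *mask* if $\{[I]\}$ is representable. Let $L=4096=2^{12}$, fix $N_0\in\{1,64\}$, and let $\mathcal N=\{N_0L^k\mid k\ge0\}$ be the set of *scales*. For integers $1\le p<q\le L$, put
$$W[p,q)=\{i\in\mathbb N_+\mid pN\le i<qN\text{ for some }N\in\mathcal N\}.$$

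**Lemma 6 (Masks).**

1. *If $I$ is a mask, then so is $\mathbb N_+\setminus I$, and $C(I)$ and $D_b(I)$ are representable.*
2. *The sets $p\mathcal N$ for $p\in\mathbb N_+$, and the sets $W[p,q)$, are masks.*
3. *The set $\{([J],[4J])\mid J\subseteq10\mathcal N\}$ is representable.*

**Lemma 7 (Digits).** *For each $H\ge1$ there is an integer $b(H)$ with the following property. If $p<q$ are integers and $\xi\in\mathcal O$ satisfies $|\xi|\le Hz^p$ and $|\xi'|\le H\lambda^q$, then $\xi=\sum_{i=p}^qd_iz^i$ with integers $|d_i|\le b(H)$.*

From now on, let $b=\max\{b(1),197\}$ and
$$I=\mathbb N_+\setminus W[1,32),\qquad I^*=\mathbb N_+\setminus W[15,32).$$
Let $\mathbf X$ be a tuple from $D_b(I)$ and $\mathbf U$ a tuple from $D_b(W[9,12))$, with a chosen expansion of every entry. For $N\in\mathcal N$ we define two tuples over $\mathcal O$:

- the *prefix* $\mathbf X_N$ is the sum of the terms of $\mathbf X$ of index less than $N$;
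- the *block* $\mathbf u_N$ is $\lambda^{10N}$ times the sum of the terms of $\mathbf U$ of index in $[9N,12N)$.

The next lemma says that one condition on $(\mathbf X,\mathbf U)$ tests a quadratic equation at all large scales at once.

**Lemma 8 (Separation of Scales).** *Let $Q(\mathbf X,\mathbf U)$ be a polynomial over $\mathcal O$ that has degree at most one in $\mathbf X$ and is homogeneous of degree two in $\mathbf U$. There is an integer $b_Q$ such that:*

1. *if $Q(\mathbf X_N,\mathbf u_N)=0$ for all $N\in\mathcal N$, then $Q(\mathbf X,\mathbf U)\in D_{b_Q}(I^*)$;*
2. *if $Q(\mathbf X,\mathbf U)\in D_{b_Q}(I^*)$, then $Q(\mathbf X_N,\mathbf u_N)=0$ for all large $N\in\mathcal N$.*

Membership in a $\Pi^0_2$ set is an infinite list of c.e. conditions. We store a Diophantine witness for each of infinitely many of them in its own block, and we use $C_\infty$ to force the list to continue forever.

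**Lemma 9.** *If $G\subseteq\mathbb R^k$ is $\Pi^0_2$, then $G\cap D_b(I)^k$ is representable.*

The two choices of $N_0$ give two sets $I$ whose union is $\mathbb N_+$. Every real in $(0,1)$ is therefore a sum of two reals to which Lemma 9 applies. This leads to Theorem 1 (Appendix L).

## 5 Two Tame Cases

The system of Lemma 2 has an open safe set and two incommensurable frequencies. Neither feature can be dropped from the construction for Theorem 3. Closing the safe set also destroys the linear lower bound of Theorem 2.

**Proposition 1.** *Let $A\in\mathbb Q^{n\times n}$, and let $S\subseteq\mathbb R^n$ and $\mathcal R\subseteq\mathbb R^k\times\mathbb R^n$ be semi-algebraic.*

1. *Suppose that $S$ is closed, or that the imaginary parts of the eigenvalues of $A$ are integer multiples of one number $\omega>0$. Then the relation $\mathcal R\cap(\mathbb R^k\times\mathrm{Safe}(A,S))$ has a Borel domain and a Borel selection on that domain.*
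2. *For one linear mode with domain $\mathbb R^n$, no edges, a closed safe set and a compact initial set, Problem I is in $\Pi^0_1$.*

## 6 Conclusion

Safe reset controller synthesis for polynomial hybrid automata is $\Sigma^1_1$-complete, and one stable linear mode already attains this complexity. The gap between the exact characterization in [1] and its SDP implementation therefore cannot be closed, even in the limit and even for linear dynamics. A complete method needs further assumptions on its instances.

We leave open the least dimension in which the linear lower bound holds, and whether it holds for a diagonalizable matrix.

## A Proof of Lemma 1

Substitution preserves forms. A bounded existential quantifier becomes a coordinate of $\mathbf u$ after rescaling.

For conjunction, take forms $P_1,P_2$ with disjoint witness variables. Let $c$ be the polynomial $P_1|_{t=0}$, let $v\in[-1,1]$ be a new witness, and put
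$$P=P_1P_2\cdot\bigl(1-t\,(c-v^2(1+c^2))^2\bigr).$$
If $P_1,P_2>0$ on $[0,\infty)$, then $v=\sqrt{c/(1+c^2)}$ makes $P>0$ there. Conversely, if $P>0$ on $[0,\infty)$, then no factor vanishes. For the third factor this forces $c=v^2(1+c^2)\ge0$, and that factor is then $1$. By continuity $P_1>0$ throughout, and hence $P_2>0$.

An inequality $g>0$ is represented by $g$, and an equation $f=0$ by $1-tf^2$. A formula $\bigvee_i(f_i=0\wedge\bigwedge_jg_{ij}>0)$ holds exactly when there are $e_i\in[-1,1]$ with
$$e_i^2=e_i,\qquad\textstyle\sum_ie_i=1,\qquad e_if_i=0,\qquad e_ig_{ij}+1-e_i>0.$$
So semi-algebraic sets are representable. Finally, a coefficient $c$ can be replaced by a bounded existential variable constrained to lie in $\{c\}$. ∎

## B Proof of Lemma 2

By (F2) and (F3), the set
$$Y=\{(j,a,y)\mid j\in B,\ a,y\in[0,1],\ y\notin\Delta^1_1(a)\}$$
is $\Sigma^1_1$. By Theorem 1, whose proof does not use Sect. 3, it is represented by a form $P$, say of total degree $d$.

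The function $\eta(t)=e^{-t}P(j,a,y,\mathbf u,t)$ is annihilated by $\chi(d/dt)$, where
$$\chi(T)=\prod_{|k|,|l|\le d}\bigl(T+1-\mathrm i(k+l\sqrt2)\bigr)^{d+1}.$$
The roots are algebraic integers and are permuted by the Galois group of $\mathbb Q(\mathrm i,\sqrt2)$, so $\chi\in\mathbb Z[T]$. Let $n=\deg\chi+1$, and let $A$ be the direct sum of the companion matrix of $\chi$ and the $1\times1$ matrix $(-1)$. Put
$$\Psi_j(a,y,\mathbf u)=\varepsilon_j\bigl(\eta(0),\eta^{(1)}(0),\dots,\eta^{(n-2)}(0),y\bigr).$$
Since $\sup_{t\ge0}\|e^{At}\|<\infty$, we can compute from $j$ a rational $\varepsilon_j>0$ such that $\|e^{At}\Psi_j\|_\infty<1$ for all $t\ge0$ and all arguments. The first coordinate of $e^{At}\Psi_j$ is $\varepsilon_j\eta(t)$. So the trajectory stays in $S$ exactly when $P>0$ for all $t\ge0$, which gives (1). ∎

## C Proof of Theorem 2 and Corollary 1

*Upper bound.* Suppose that a safe controller exists, and keep one of its initial states. For each edge $e$ that is enabled at some reachable state, choose one reset value $\mathbf x_e$ offered at such a state. For every other edge, choose any $\mathbf x_e$ in the target domain. By induction on traces, the controller with these constant resets reaches only states that were reachable before.

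Problem I thus asks for a finite tuple of reals. The safety of the tuple is a Boolean combination of statements
$$\exists T\ge0.\ \ \phi(\mathbf x,[0,T])\subseteq\mathtt{Dom}_q\ \wedge\ \phi(\mathbf x,T)\in E.\tag{3}$$
Here $\mathbf x$ is one of the chosen states, $\phi$ is the flow of $\mathbf f_q$, and $E$ is a guard or the complement of $\mathcal S_q$. By (F1), it suffices to show that (3) is arithmetical, uniformly in the data.

The flow is computable on its effectively open domain. The complement of $\mathtt{Dom}_q$ is an effective countable union of compact semi-algebraic sets. Hence the condition after $\exists T$ is arithmetical in $(\mathbf x,T)$.

For each polynomial $g$ defining $\mathtt{Dom}_q$ or $E$, the analytic function $g(\phi(\mathbf x,\cdot))$ vanishes identically or has isolated zeros. So if (3) has a witness $T$, it has one that is rational or is such an isolated zero. In both cases $T$ is computable from $\mathbf x$. We may therefore quantify over programs instead of over $T$.

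*Linear dynamics.* Take the domain $\mathbb R^n$ and the compact set
$$\mathtt{Init}_j=\Psi_j\bigl(\{0\}\times[0,1]\times[-1,1]^m\bigr).$$
Quantifier elimination computes a description of it from $j$. Since $\Delta^1_1(0)$ is countable, (1) shows that $\mathtt{Init}_j$ meets $\mathrm{Safe}(A,S)$ exactly when $j\in B$. By (1) again, the last coordinate of every point of the intersection is not hyperarithmetic.

*One free reset.* Use the state $(r,s,\mathbf x)\in\mathbb R^{2+n}$. Mode $q_1$ starts at the origin and moves at unit speed along the first axis. Its domain and safe set are the segment from $0$ to $1$ on that axis. The edge to $q_2$ is always enabled. Mode $q_2$ has no initial state, domain $\mathbb R^{2+n}$, and, with $\rho=r^2+s^2$, the dynamics
$$\dot r=-\rho^2(r+s),\qquad\dot s=\rho^2(r-s),\qquad\dot{\mathbf x}=2r(r-s)A\mathbf x.$$
Its safe set is given by
$$0<\rho<1\ \wedge\ \mathbf x\in S\ \wedge\ (r=0\Rightarrow\mathbf x\in\mathtt{Init}_j).$$
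A controller is safe exactly when the trajectory from each of its reset values stays in this set.

Let $0<\rho(0)<1$. Then $\rho(t)^{-2}=\rho(0)^{-2}+4t$, and the polar angle $\vartheta$ of $(r,s)$ satisfies $\dot\vartheta=\rho^2$. So $\rho$ decreases to $0$ and $\vartheta\to\infty$. Consequently $\sigma=r^2/\rho^2=\cos^2\vartheta/\rho$ takes every value in $[0,\infty)$, and it vanishes exactly when $r=0$. Differentiation gives $\dot\sigma=2r(r-s)$, so
$$\mathbf x(t)=e^{A\sigma(t)}\mathbf x_0,\qquad\text{where }\mathbf x_0=e^{-A\sigma(0)}\mathbf x(0).$$
The trajectory is therefore safe exactly when $\mathbf x_0\in\mathtt{Init}_j\cap\mathrm{Safe}(A,S)$, and the instance is solvable exactly when $j\in B$. As $\mathbf x_0$ is computable from the reset value, no safe reset value is hyperarithmetic.

*The corollary.* An iterated limit as in (1) of the corollary would make $B$ arithmetical. A certificate system as in (3) of the corollary would make $\mathbb N\setminus B$ a $\Sigma^1_1$ set. Both contradict (F2). For the remaining item, the computable reals form a real closed field. A nonempty semi-algebraic set defined over them thus contains a computable point, whereas the solvable instance $\mathtt{Init}_0$ has no computable safe state. ∎

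## D Proof of Theorem 3

Work in $\mathbb R^n$, with mode $q_1$ and the edge $e$ as in Appendix C. Mode $q_2$ has dynamics $\dot{\mathbf x}=A\mathbf x$, domain $\mathbb R^n$ and safe set $S$. For $a\in[0,1]$, put
$$\mathcal R\bigl(e,(a,0,\dots,0)\bigr)=\Psi_0\bigl(\{a\}\times[0,1]\times[-1,1]^m\bigr),$$
and let $\mathcal R$ be empty elsewhere.

The jump can occur at every $a\in[0,1]$. So a safe, admissible, deterministic controller is the same as a function $F$ that chooses, for every $a$, a point of this set lying in $\mathrm{Safe}(A,S)$. Such a point exists by (1), because $0\in B$ and $\Delta^1_1(a)$ is countable.

For any such $F$, let $f(a)$ be the last coordinate of $F(a)$ divided by $\varepsilon_0$. By (1), $f(a)\notin\Delta^1_1(a)$ for all $a$. By (F3), $f$ is not Borel, and hence neither is $F$. ∎

## E Proof of Lemma 3

Write $d(V)=\operatorname{dist}(V,Z)$, which is a bounded function. Let $g(V)=\prod_{e\in\partial Z}(V-e)^{m_e}$, where $m_e=2$ if $e$ is isolated in $Z$ and $m_e=3$ otherwise. Then $g(V)<0$ exactly when $V\notin Z$, and there are $c_1,c_2>0$ with
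$$c_1\,d(V)^3\le-g(V)\le c_2\,d(V)^2\qquad(V\notin Z).\tag{4}$$
Choose an integer $M>-\min g$, and put
$$V(t)=\kappa(t-y)\operatorname{Im}(w_2e^{-\mathrm izt}),\qquad F(t)=t^6|e^{\mathrm it}-w_1|^2+M|e^{\mathrm izt}-w_2|^4+g(V(t)).$$
Since $z=99-70\sqrt2$, the function $F$ is a form in $(w_1,w_2,y,\kappa)$ with algebraic coefficients. All constants below are independent of the parameters.

Let $t_\nu=s+2\pi\nu$. For every $\xi$ with $\nu(\xi)=\nu$, we have $w_2e^{-\mathrm izt}=e^{\mathrm i\theta}$, where $\theta=2\pi(\beta-\xi)-z(t-t_\nu)$. As $\sin\theta=\theta+O(\theta^3)$,
$$t-t_\nu=O(\nu^{-3})\ \text{ and }\ \theta=O(\nu^{-1})\quad\Longrightarrow\quad V(t)=\Pi(\xi)+O(\nu^{-2}).\tag{5}$$

Assume $\mathrm{Near}(K,2)$, and let $t$ be large with $F(t)<0$. Each of the first two terms of $F$ is then less than $M$, and $g(V(t))<0$.

- The first term gives a $\nu\asymp t$ with $t-t_\nu=O(\nu^{-3})$.
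- The second term lets us choose $\xi$ with $\nu(\xi)=\nu$ and $|\theta|<\pi/3$.
- Since $V(t)\notin Z$, we have $V(t)=O(1)$, and so $\theta=O(\nu^{-1})$.

By (5), $d(V(t))=O(\nu^{-2})$. By (4), $F(t)\ge-O(t^{-4})$. For bounded $t$ we have $F\ge-M$. So there is an integer $K_1$, independent of the parameters, such that
$$\forall t\ge0.\ \ K_1+t^4F(t)>0.\tag{6}$$
Let $\Omega$ be the set defined by (6).

Conversely, assume (6). Let $\nu=\nu(\xi)$ be large and $\Pi(\xi)\notin Z$. Then $\Pi(\xi)=O(1)$, so $\beta-\xi=O(\nu^{-1})$. At $t=t_\nu$, the first term of $F$ vanishes and the second is $O(\nu^{-4})$. Thus (6) gives $g(V(t_\nu))\ge-O(\nu^{-4})$. By (4) and (5), $d(\Pi(\xi))=O(\nu^{-4/3})$. Bounded $\nu$ are covered by enlarging $K^*$, because $d$ is bounded. ∎

## F Proof of Lemma 4

Put $\kappa_0=\Delta/4\pi^2\approx5.02$, $c=\kappa/\kappa_0$ and $h=\Delta(s-y)/2\pi$. By (2),
$$\Pi(\xi)=c\,(\xi'-\xi+h)(\beta-\xi).\tag{7}$$
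Let $Z$ be the complement of $(-2,-1)\cup(-1,0)$, so that $\mathbb Z\subseteq Z$.

If $c=1$ and $h=\beta=0$, then $\Pi(\xi)=-\Delta\nu(\xi)\xi=-\xi\xi'+\xi^2$. When this lies outside $Z$, we have $|\xi|\le1/\nu(\xi)$. Since $\xi\xi'\in\mathbb Z$, $\mathrm{Near}(1,2)$ holds. The set $\Omega$ of Lemma 3 therefore contains the compact curve
$$\Gamma=\{(e^{\mathrm iy},e^{\mathrm izy},y,\kappa_0)\mid|y|\le7\}.$$

Let $0<\epsilon<1/2$. The tuples arising from parameters with $|y|\le7$ and $|s-y|,|\beta|,|c-1|<\epsilon$ form a neighbourhood of $\Gamma$ in $\mathbb T^2\times[-7,7]\times\mathbb R$. Covering $\Gamma$ by finitely many small rational boxes gives a semi-algebraic set $\Gamma_\epsilon\supseteq\Gamma$ inside this neighbourhood. We claim that $\Omega\cap\Gamma_\epsilon=\Gamma$ for small $\epsilon$.

Take a point of $\Omega\cap\Gamma_\epsilon$ with such parameters. They satisfy $\mathrm{Near}(K^*,4/3)$, and by (7),
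$$\Pi(z^k)=c\,(1+hz^k-z^{2k})(\lambda^k\beta-1).$$
If $\beta\ne0$, choose $k$ with $z/2<\lambda^k|\beta|\le1/2$. Then $\lambda^k\beta-1$ has distance more than $z/2$ from $Z$. Moreover $z^k<2\lambda\epsilon$, so both $\Pi(z^k)-(\lambda^k\beta-1)$ and $K^*\nu(z^k)^{-4/3}$ are $O(\epsilon)$. This is a contradiction once $\epsilon$ is small enough.

Hence $\beta=0$, and $\Pi(z^k)\to-c\in(-3/2,-1/2)$. For large $k$ the nearest point of $Z$ is $-1$, so
$$c\,(1+hz^k-z^{2k})-1=O(z^{4k/3}).$$
Letting $k\to\infty$ gives $c=1$. Dividing by $z^k$ then gives $h=0$, which proves the claim.

So $\Gamma$ is representable, and so is its projection $\{\kappa_0\}$. The number $\pi$ is the positive solution of $4\kappa_0\pi^2=\Delta$. The second set of the lemma is obtained by projecting $\Gamma$ to $(y,w_1)$ and substituting $y=2\pi\beta$. ∎

## G Proof of Lemma 5

Take $s=y=0$, $\kappa=\kappa_0$ and
$$Z=(-\infty,-1.5]\cup[z/2,5z]\cup[0.9,1.1]\cup[6,\infty).$$
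Put $\Pi^*(\xi)=\xi'(\beta-\xi)$. By (7), $\Pi^*(\xi)-\Pi(\xi)=\xi(\beta-\xi)$. Given digits $d_1,\dots,d_k\in\{1,2\}$, put
$$\beta_k=\sum_{i=1}^kd_iz^i,\qquad\ell_k=\sum_{i=1}^kd_iz^{k+1-i}\in[0,0.011],\qquad\rho_k=\lambda^{k+1}(\beta-\beta_k).$$
For $\zeta\in\mathcal O$ we then have
$$\Pi^*(\beta_k+\zeta z^{k+1})=(\zeta'+\ell_k)(\rho_k-\zeta).\tag{8}$$
We represent the set $C^+=C+z/(1-z)$ of all sums $\sum_{i\ge1}d_iz^i$ with $d_i\in\{1,2\}$.

*Points of $C^+$ pass the test.* Let $\beta\in C^+$, with its own digits. Suppose that $\nu(\xi)$ is large and $\Pi(\xi)\notin Z$. Then $\beta-\xi=O(1/\nu(\xi))$. So $\xi'$ is large and positive, $|\Pi^*(\xi)-\Pi(\xi)|<z/2$, and $|\Pi^*(\xi)|\le7$.

Choose $k$ with $\lambda^{k+1/2}\le\xi'<\lambda^{k+3/2}$, and write $\xi=\beta_k+\zeta z^{k+1}$ with $\zeta\in\mathcal O$. Since $\xi'=\lambda^{k+1}(\zeta'+\ell_k)$, equation (8) gives
$$\lambda^{-1/2}\le\zeta'+\ell_k<\lambda^{1/2},\qquad|\rho_k-\zeta|\le7\lambda^{1/2}.$$
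Thus $|\zeta'-\zeta|\le8\lambda^{1/2}+3<\Delta$, and by (2), $\zeta$ is an integer $j$. As $\lambda^{-1/2}>0.07$, we have $j\ge1$. Now $\rho_k=d_{k+1}+z\rho_{k+1}$ with $1\le\rho_{k+1}\le2.011$, so (8) leaves three cases:

- $j=d_{k+1}$, and $\Pi^*(\xi)\in[z,4.1z]$;
- $j=1$ and $d_{k+1}=2$, and $\Pi^*(\xi)\in[1,1.03]$;
- $j>d_{k+1}$, and $\Pi^*(\xi)\le-1.9$.

In each case $\Pi(\xi)\in Z$, a contradiction. The threshold for $\nu(\xi)$ does not depend on $\beta$. So for some $K$, all $\beta\in C^+$ satisfy $\mathrm{Near}(K,2)$. Let $\Omega$ and $K^*$ be given by Lemma 3.

*The test forces the digits.* Suppose that $\beta\in[0,1]$ and $(1,e^{2\pi\mathrm i\beta},0,\kappa_0)\in\Omega$. Suppose also that $\rho_k\in[0,6]$ for some digits $d_1,\dots,d_k$. For $j=1,2$, the element $\xi_j=\beta_k+jz^{k+1}$ has $\nu(\xi_j)\ge\nu(z^{k+1})$ and $\beta-\xi_j=O(z^k)$. So there is an absolute constant $k_0$ such that, if $k\ge k_0$, both numbers
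$$\Pi^*_j=(j+\ell_k)(\rho_k-j)\qquad(j=1,2)$$
are within $z/2$ of $Z$. Since $-1.02\le\Pi^*_1\le5.06$, there are two cases.

- $\Pi^*_1\in[0,5.5z]$. Then $\rho_k-1\in[0,5.5z]$, and we put $d_{k+1}=1$.
- $\Pi^*_1\in[0.897,1.103]$. Then $|\rho_k-2|\le0.12$, so $|\Pi^*_2|\le0.25$. This forces $\Pi^*_2\in[0,5.5z]$. Hence $\rho_k-2\in[0,5.5z]$, and we put $d_{k+1}=2$.

In both cases $\rho_{k+1}=\lambda(\rho_k-d_{k+1})\in[0,6]$. By induction, $\beta\in C^+$.

So $C^+$ is the set of $\beta$ such that $(1,e^{2\pi\mathrm i\beta},0,\kappa_0)\in\Omega$ and $\rho_{k_0}\in[0,6]$ for one of the $2^{k_0}$ digit strings. The second condition is semi-algebraic. By Lemma 4, $C^+$ is representable, and hence so is $C$.

*Infinite expansions.* The representable condition
$$\forall t\ge0.\ \ |e^{\mathrm it}-1|^2+|e^{\mathrm izt}-e^{2\pi\mathrm i\beta}|^2>0$$
fails exactly when $\beta\in\mathcal O$ and $\nu(\beta)\ge0$. In particular, it fails for $\beta=[J]$ with $J$ finite.

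Conversely, let $\beta=[J]\in\mathcal O$, and put $\zeta_k=\lambda^k(\beta-[J\cap\{1,\dots,k\}])\in\mathcal O$. Then $0\le\zeta_k<0.006$ and $|\zeta_k'|\le z^k|\beta'|+1.01$. By (2), $\zeta_k=0$ for large $k$, so $J$ is finite. The condition therefore defines $C_\infty$ inside $C$. ∎

## H Proof of Lemma 6

Since $\sum_{i\ge1}10(i+1)z^i<1$, we have the following for integers $c_i$:
$$\sum_{i\ge0}c_iz^i=0\ \text{ and }\ |c_i|\le10(i+1)\text{ for all }i\quad\Longrightarrow\quad c_0=0.\tag{9}$$
In particular, a series with integer coefficients bounded by $10$ vanishes only if all its coefficients do.

*Part 1.* We have $[\mathbb N_+\setminus I]=z/(1-z)-[I]$. By (9), $C(I)=\{X\in C\mid[I]-X\in C\}$. The set $D_b(I)$ consists of the sums of $b$ differences of elements of $C(I)$.

*Parts 2 and 3.* Fix $j\ge1$, and let $E=\{j2^k\mid k\ge0\}$. Sums of two distinct elements of $E$ are pairwise distinct, so
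$$[J]^2-[2J]\in2C\qquad\text{for all }J\subseteq E.\tag{10}$$

We claim that $[E]$ is the only $X\in C$ with $X^2-X+z^j\in2C$. It has this property by (10). Suppose that $X=[J]$ and $X^2-X+z^j=2[J_1]$. Let $f(T)=\sum_{i\in J}T^i$ and $f_1(T)=\sum_{i\in J_1}T^i$, and consider the formal power series
$$G(T)=f(T)^2-f(T)+T^j-2f_1(T).$$
If $T^N$ divides $G$, then $f(T)\equiv f(T^2)+T^j$ modulo $(2,T^N)$. This recursion shows that $J$ and $E$ agree below $N$.

Suppose that $G\ne0$, and let $N$ be its order. The number $N+i$ has at most two ordered representations as a sum of two elements of $J$ that are both less than $N$. It has at most $2i$ other representations, since in those one summand is at most $i$. So the coefficient of $T^{N+i}$ in $G$ has absolute value at most $2i+3$. As $G(z)=0$, this contradicts (9). Hence $G=0$ and $J=E$. This proves the claim, so $E$ is a mask.

By (9) and (10), for $J\subseteq E$ the number $[2J]$ is the only $X\in C$ with $[J]^2-X\in2C$. Thus the map $[J]\mapsto[2J]$ on $C(E)$ has a representable graph, and so do its iterates.

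By (9), the only $J\subseteq E$ with $[LJ]=[J]-z^j$ is $\{jL^k\mid k\ge0\}$. Taking $j=pN_0$ shows that $p\mathcal N$ is a mask. So is $W[p,q)$, because its value is $([p\mathcal N]-[q\mathcal N])/(1-z)$. Part 3 follows by doubling twice. ∎

## I Proof of Lemma 7

Put $\xi_p=\lambda^p\xi$. For $p\le i<q-1$, let $d_i$ be an integer nearest to $\xi_i$, and put $\xi_{i+1}=\lambda(\xi_i-d_i)$. All the $\xi_i$ and $d_i$ are bounded by $H+\lambda$.

We have $|\xi_p'|\le H\lambda^{q-p}$ and $\xi_{i+1}'=z(\xi_i'-d_i)$, so $|\xi_{q-1}'|\le H\lambda+H+\lambda$. By (2), $\xi_{q-1}=d_{q-1}+d_qz$ with integers $d_{q-1},d_q$ bounded in terms of $H$. Unwinding the recursion gives the expansion. ∎

## J Proof of Lemma 8

The implied constants below do not depend on $N$, $\mathbf X$ or $\mathbf U$. Let $\mathbf U_N$ be the sum of the terms of $\mathbf U$ of index less than $9N$. These terms in fact have index less than $12N/L<N$. We have
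$$\mathbf X_N',\ \mathbf U_N'=O(\lambda^N),\qquad\mathbf u_N=O(\lambda^N),\qquad\mathbf u_N'=O(\lambda^{2N}).$$
The tuples $\mathbf X,\mathbf U$ and all their partial sums are bounded. Both $\mathbf X-\mathbf X_N$ and $\mathbf U-\mathbf U_N-z^{10N}\mathbf u_N$ are $O(z^{32N})$.

Put $\Theta=Q(\mathbf X,\mathbf U)$ and $\mu_N=Q(\mathbf X_N,\mathbf u_N)$. Expanding $Q(\mathbf X_N,\mathbf U_N+z^{10N}\mathbf u_N)$ gives
$$\Theta=\Lambda_N+z^{20N}\mu_N+O(z^{32N}),\tag{11}$$
where $\Lambda_N\in\mathcal O$ collects the terms that contain an entry of $\mathbf U_N$. The bounds above give
$$\Lambda_N'=O(\lambda^{14N}),\qquad\mu_N=O(\lambda^{2N}),\qquad\mu_N'=O(\lambda^{5N}).$$
Also $\Lambda_{N_0}=0$, because $\mathbf U_{N_0}=0$.

*Part 1.* If all $\mu_N$ vanish, then (11) gives $\Theta=\sum_{N\in\mathcal N}(\Lambda_{LN}-\Lambda_N)$. The summand for $N$ is $O(z^{32N})$, and its conjugate is $O(\lambda^{14LN})$. By Lemma 7, it has an expansion with indices in $[32N,14LN]$ and digits bounded by some $b_Q$. These index ranges are disjoint and lie in $I^*$.

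*Part 2.* Let $\Theta\in D_{b_Q}(I^*)$, and let $\Theta_N$ be the sum of its terms of index less than $15N$. Then $\Theta-\Theta_N=O(z^{32N})$ and $\Theta_N'=O(\lambda^{15N})$. By (11), the element
$$\zeta=\Theta_N-\Lambda_N-z^{20N}\mu_N\in\mathcal O$$
satisfies $\zeta=O(z^{32N})$ and $\zeta'=O(\lambda^{25N})$. By (2), $\zeta=0$ for large $N$. Then $\mu_N'=z^{20N}(\Theta_N'-\Lambda_N')=O(z^{5N})$, so $\mu_N\mu_N'=O(z^{3N})$. By (2) again, $\mu_N=0$ for large $N$. ∎

## K Proof of Lemma 9

Write $G=\bigcap_{l\ge0}G_l$, where $G_0\supseteq G_1\supseteq\cdots$ are uniformly effectively open. Let $R$ be the set of $(l,l_0,q,\mathbf p)\in\mathbb Z^{k+3}$ such that
$$l\ge0,\qquad q\ge1,\qquad\{\mathbf x\mid\|q\mathbf x-\mathbf p\|_\infty\le3b\}\subseteq G_l.$$
By compactness, $R$ is c.e.

*The equations.* Take a system for $R$ from (F4), and add unknowns to reduce its degree to at most two. Replace each auxiliary unknown by $w_1+\sqrt2\,w_2$, with $w_1,w_2$ ranging over $\mathcal O$, and multiply each equation by $70$. The resulting system has coefficients in $\mathcal O$. For $(l,l_0,q,\mathbf p)\in\mathcal O^{k+3}$, it has a solution $\mathbf w$ over $\mathcal O$ exactly when $(l,l_0,q,\mathbf p)\in R$. Add the equations
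$$X_0=l_0+lz,\qquad qX_i-p_i=r_i\quad(1\le i\le k).\tag{12}$$
Regard $X_0,\dots,X_k$ as coefficients and $(l,l_0,q,\mathbf p,\mathbf r,\mathbf w)$ as unknowns. Homogenize every equation to degree two in the unknowns, using one more unknown $u_0$. This gives polynomials $Q_1,\dots,Q_h$ of the kind treated in Lemma 8.

*The representation.* Let $\mathbf U$ have one real entry for each unknown, with the entry $U_0$ for $u_0$. We claim that a point $(X_1,\dots,X_k)\in D_b(I)^k$ lies in $G$ exactly when there are $X_0$ and $\mathbf U$ such that:

- (a) $U_0=[J]\in C_\infty$ and $X_0=[4J]$ for some $J\subseteq10\mathcal N$;
- (b) the entries of $\mathbf U$ for $\mathbf r$ lie in $D_b(W[10,12))$, and all other entries lie in $D_b(W[9,12))$;
- (c) $Q_j(X_0,\dots,X_k,\mathbf U)\in D_{b_{Q_j}}(I^*)$ for $1\le j\le h$.

These conditions are representable by Lemmas 5 and 6, and all quantified variables are bounded. So the claim proves the lemma.

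Call a scale $N$ *active* if $10N\in J$. The block of $U_0$ is $1$ at active scales and $0$ at the others. Since $4J\subseteq40\mathcal N\subseteq I$, we have $X_0\in D_b(I)$, with prefix
$$(X_0)_N=\sum_{M<N,\ M\text{ active}}z^{40M}.\tag{13}$$

*Soundness.* Assume (a)–(c), and use the expansions they provide. By Lemma 8, at every large active scale $N$ the blocks solve the inhomogeneous system, with the prefixes as coefficients. In particular $(l,l_0,q,\mathbf p)\in R$ at that scale.

By (12), $l=\nu((X_0)_N)$. This tends to infinity by (13), because there are infinitely many active scales. By (b), $|r_i|\le b/(1-z)\le2b$ and $q=O(\lambda^N)$. Since $X_i-(X_i)_N=O(z^{32N})$, we get $|qX_i-p_i|\le3b$ for large $N$. Thus $(X_1,\dots,X_k)\in G_l$ for arbitrarily large $l$, so the point lies in $G$.

*Completeness.* Let $(X_1,\dots,X_k)\in G\cap D_b(I)^k$, with fixed expansions. We choose the active scales one at a time, in increasing order.

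Given those chosen so far, write the sum of their terms $z^{40M}$ as $l_0+lz$, with integers $l_0$ and $l\ge0$. Since $G_l$ is open, there are $q$ and $\mathbf p$ with $|qX_i-p_i|\le1/2$ for all $i$ and $(l,l_0,q,\mathbf p)\in R$. Choose a corresponding solution $\mathbf w$. None of these values depends on the next scale.

Now take $N\in\mathcal N$ large, and put $r_i=q(X_i)_N-p_i$. Then $|r_i|\le1$, and $|r_i'|\le\lambda^{2N-1}$ because $r_i'=O(\lambda^N)$. Every other value $v$ satisfies $|v|\le\lambda^N$ and $|v'|\le\lambda^{2N-1}$. By Lemma 7 with $H=1$, the numbers $z^{10N}r_i$ and $z^{10N}v$ have expansions with digits bounded by $b$ and indices in $[10N,12N)$ and $[9N,12N)$, respectively. Declare $N$ active, and use these expansions in $\mathbf U$.

At inactive scales, let all blocks be zero. Conditions (a) and (b) hold. Every $Q_j$ vanishes at active scales by construction, and at inactive scales by homogeneity. Lemma 8 gives (c). ∎

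## L Proof of Theorem 1

The condition $\forall t\ge0.\ P>0$ says that $\min_{[0,T]}P>0$ for all $T\in\mathbb N$, so it is $\Pi^0_2$. By (F1), representable sets are $\Sigma^1_1$.

For the converse, a semi-algebraic homeomorphism $\mathbb R\to(0,1)$ reduces the task to $\Sigma^1_1$ subsets of open unit cubes. By (F1), it then suffices to represent every $\Pi^0_2$ set $G\subseteq(0,1)^k$.

Let $I_0$ and $I_1$ be the sets $I$ for $N_0=1$ and $N_0=64$. Their complements are the unions of the intervals $[L^j,32L^j)$ and $[64L^j,2048L^j)$, respectively. So $I_0\cup I_1=\mathbb N_+$, and $I_0\cap I_1$ is infinite. Put
$$K_0=D_b(I_0),\qquad K_1=D_b(I_1),\qquad K=C(I_0\cap I_1)\subseteq K_0\cap K_1.$$
Every number in $(0,1)$ has a greedy expansion in base $\lambda$ with digits at most $197\le b$. Hence $(0,1)\subseteq K_0+K_1$.

The set $K$ is computably homeomorphic to $\{0,1\}^{\mathbb N}$. For $\epsilon=0,1$, define a computable surjection $h_\epsilon:K\to K_\epsilon$ as follows. Cut the bit sequence into groups of $2b$ bits, and let the successive digits be the number of ones in each group minus $b$. The graph of $h_\epsilon$ is a computable image of $\{0,1\}^{\mathbb N}$, so it is $\Pi^0_1$ and hence $\Pi^0_2$. It lies in $K_\epsilon^2$, so it is representable by Lemma 9.

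The set
$$G^*=\{(\mathbf X,\mathbf Y)\in K^{2k}\mid(h_0(X_i)+h_1(Y_i))_{1\le i\le k}\in G\}$$
is $\Pi^0_2$ and lies in $K_0^{2k}$, so it too is representable by Lemma 9. Finally,
$$\mathbf x\in G\iff\exists(\mathbf X,\mathbf Y)\in G^*.\ \bigwedge_{i=1}^kx_i=h_0(X_i)+h_1(Y_i),$$
so $G$ is representable. ∎

## M Proof of Proposition 1

*Part 1.* We first show that $\mathrm{Safe}(A,S)$ is $\sigma$-compact. If $S$ is closed, then $\mathrm{Safe}(A,S)$ is closed.

In the other case we argue in the spirit of the one-frequency analysis in [7]. Write $e^{At}\mathbf x=\Phi(\mathbf x,t,e^{\mathrm i\omega t})$, where $\Phi(\mathbf x,t,w)$ is a polynomial in $\mathbf x$, $t$, $\operatorname{Re}w$, $\operatorname{Im}w$ and real exponentials of $t$. The map $\Phi$ is definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$ [10].

Fix $\mathbf x$, and suppose that for arbitrarily large $t$ some $w\in\mathbb T$ has $\Phi(\mathbf x,t,w)\notin S$. By definable choice and monotonicity, such a $w=w(t)$ can be chosen continuously for all large $t$, with a limit at infinity. Its argument is then bounded, so $w(t)=e^{\mathrm i\omega t}$ for some $t$ by the intermediate value theorem. Thus $\mathbf x$ is not safe. It follows that
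$$\mathrm{Safe}(A,S)=\bigcup_{T\in\mathbb N}\bigl\{\mathbf x\bigm|(\forall t\in[0,T].\ e^{At}\mathbf x\in S)\wedge(\forall t\ge T\ \forall w\in\mathbb T.\ \Phi(\mathbf x,t,w)\in S)\bigr\}.$$
Each set in this union is definable in $\mathbb R_{\mathrm{an},\exp}$. It is therefore a finite union of cells, and so it is $\sigma$-compact.

In both cases, the relation in the proposition is a countable union of compact sets, and so is its domain. For a point of the domain, take the first of these compact sets that meets its fibre, and select the lexicographically least point of the intersection. This selection is Borel.

*Part 2.* We use the usual compactness argument for robust reachability (cf. [2]). The instance is unsolvable exactly when the effectively open sets $\{\mathbf x\mid e^{At}\mathbf x\notin S\}$, for rational $t\ge0$, cover the compact semi-algebraic initial set. Searching for a finite subcover semi-decides this condition. ∎
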